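\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}

\title{Efficient confidence bands for densities\\ at exponentially small error levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the confidence bands on $\R^d$ whose non-coverage probability is at most $e^{-\la_n}$ over a given H\"older ball of densities of smoothness $\beta$, with $\la_n\to\infty$. At each point, such a band must asymptotically reach the envelope of the densities of the ball that lie within Kullback--Leibler divergence $\la_n/n$ of the true one. We construct a band which attains this bound with constant one when $\log n\ll\la_n\ll n$ and either $d=1$ or $\beta\le 2$. The bound is attained at all points of $\R^d$ simultaneously, zeros and tails included, and uniformly over every strictly smaller H\"older ball. To first order, the band is therefore as short everywhere as the best confidence interval designed for one point and one density. We also prove a converse: for integer $\beta$ and $\la_n=n^{o(1)}$, bands that are efficient in this sense exist if and only if $\la_n/\log n\to\infty$ and either $d=1$ or $\beta\le2$.
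\end{abstract}

\section{Introduction}

We observe $n$ independent random vectors $X_1,\dots,X_n$ of $\R^d$ with a common density $f$, and we want to enclose the graph of $f$ in a band. The classical bands of Bickel and Rosenblatt (1973) have a fixed asymptotic level, and are confined to compact intervals on which $f$ is bounded away from zero.

Mokkadem and Pelletier (2006) proposed to assess a band through the exponential rate at which its non-coverage probability tends to zero. They computed this rate for bands centered at a kernel estimator, found that it is the same for the band as for each of its intervals, and reached the whole of $\R^d$ by truncating the variance estimate from below. Their results describe one family of bands. They do not address the question for which exponential rates are used in testing theory (Bahadur (1960)), that of efficiency. Once the exponent is prescribed, how narrow can a band be? What is the right width where $f$ is small or zero? Can one band be the narrowest at every point and for every density? These questions are the subject of the present paper.

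Let $\F(L)$ be the set of densities on $\R^d$ whose H\"older seminorm of order $\beta$ is at most $L$ (see Section \ref{s:ass}). Nothing is assumed about their zeros or their tails.

\begin{defi}
A band is a family of random intervals $[B_n^-(x),B_n^+(x)]$, $x\in\R^d$. It is honest with exponent $\la>0$ if
\[
\bP_g\big(\exists x\in\R^d,\ g(x)\notin[B_n^-(x),B_n^+(x)]\big)\le e^{-\la}
\qquad\text{for all } g\in\F(L).
\]
\end{defi}

Set $\KL(f,g)=\int f\log(f/g)$ and
\begin{equation}\label{omega}
\om_f^\pm(x,\e)=\sup\big\{\pm(g(x)-f(x)):\ g\in\F(L),\ \KL(f,g)\le\e\big\}.
\end{equation}
We call $[f-\om_f^-,f+\om_f^+]$ the \emph{Kullback--Leibler envelope} of $f$. A change of measure shows that, for large $\la$, every honest band essentially contains the envelope of radius $\e=\la/n$ at any given point (Proposition \ref{p:low}). This bound ignores two difficulties, since it also holds for a statistician who needs coverage at a single point, and who is told at which density the length will be evaluated. We ask whether it can nevertheless be attained.

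\begin{defi}\label{d:eff}
A sequence of honest bands with exponents $\la_n\to\infty$ is efficient if, for all $L'<L$ and $\eta>0$, the $\bP_f$-probability that
\begin{equation}\label{eff}
f(x)-(1+\eta)\,\om_f^-(x,\la_n/n)\ \le\ B_n^-(x)\ \le\ B_n^+(x)\ \le\ f(x)+(1+\eta)\,\om_f^+(x,\la_n/n)
\end{equation}
holds for all $x\in\R^d$ tends to one, uniformly in $f\in\F(L')$.
\end{defi}

Our results are the following.
\begin{itemize}
\item If $d=1$ or $\beta\le2$, an explicit band is efficient whenever $\la_n/\log n\to\infty$ and $\la_n/n\to0$ (Theorem \ref{t:main}). This covers the smoothness, the dimensions and the exponents of the bands of Mokkadem and Pelletier. No bandwidth and no truncation level has to be chosen. For the other pairs $(\beta,d)$, the same band satisfies (\ref{eff}) at the points where $f$ obeys a Harnack-type condition.
\item If $\la_n/\log n$ does not tend to infinity, no sequence of bands is efficient (Theorem \ref{t:log}).
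\item If $d\ge2$, $\beta\ge3$ is an integer, and $\la_n$ is at most a small power of $n$, no sequence of bands is efficient either. The loss exceeds any given factor once $L'$ is close enough to $L$ (Theorem \ref{t:three}).
\end{itemize}
For integer smoothness and subpolynomial exponents, this settles the existence of efficient bands (Corollary \ref{c:iff}). In particular, two is the largest number of bounded derivatives for which they exist in every dimension.

Earlier sharp constants are of a different kind. Those of Korostelev and Nussbaum (1999) for the uniform loss, and of Puhalskii and Spokoiny (1998) for large deviations, concern the worst case over a class; so do the high-probability rates of Ma, Verchand and Samworth (2024). D\"umbgen (2003) and Datta, Mukherjee and Sen (2024) obtain sharp constants for shape-restricted bands in Gaussian white noise at a fixed level, their lower bounds bearing on the largest deviation over a neighbourhood. Moduli such as (\ref{omega}) go back to Donoho and Liu (1991), and were used for confidence intervals, up to constant factors, by Low (1997) and Cai, Low and Xia (2013). The closest works on small values of the density are Patschkowski and Rohde (2016), for $\beta\le 2$, and Ray and Schmidt-Hieber (2016), for a white noise analogue under a flatness condition. Both give pointwise estimation rates up to logarithmic factors. We know of no earlier band which attains the local bound with constant one uniformly in the point and in the density. For location estimation, Compton and Valiant (2025) study when two-point bounds are attainable up to logarithmic factors. Like them, we use interval counts for the positive result and a hidden fine structure for the negative one.

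Section 2 describes the band, and Section 3 states the results. Section 4 computes the optimal width in some cases. The proofs occupy Section 5, except for those of four lemmas, which are given in the Appendix.

\section{Construction of the confidence band}

Let $P_n$ be the empirical measure, and $P_g$ the measure with density $g$. A \emph{$K$-grid} is a partition of $\R^d$ into $K^d$ boxes, obtained by cutting each axis into $K$ intervals closed on the right. It is \emph{rational} if its cut points are. For a grid $\A$ and a density $g$, set
\[
I_\A(g)=\sum_{A\in\A}P_n(A)\log\frac{P_n(A)}{P_g(A)+1/n},
\qquad
\pi_n(K)=3(2K)^d\log(2dn).
\]
We keep the densities that no grid rejects:
\[
D_n=\big\{g\in\F(L):\ nI_\A(g)\le\la+\pi_n(K)\ \text{ for all $K\ge1$ and all rational $K$-grids }\A\big\}.
\]
The band is the envelope of this region:
\begin{equation}\label{band}
\hat B_n^-(x)=\inf_{g\in D_n}g(x),\qquad \hat B_n^+(x)=\sup_{g\in D_n}g(x),
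\end{equation}
with $\hat B_n^\pm=0$ if $D_n$ is empty. The condition $g\in D_n$ is jointly Borel in $g$ and in the sample, so these endpoints are universally measurable.

Each $I_\A$ is a regularized form of the multinomial likelihood ratio of Hoeffding (1965), which Tusn\'ady (1977) and Barron (1989) applied to refining partitions. For $d=1$ and $K=2$ it is close to the statistic of Berk and Jones (1979), inverted by Owen (1995). Taking the envelope of a goodness-of-fit region within a class of densities is the method of Hengartner and Stark (1995). What has to be proved is that a \emph{bounded} number of cells, which costs only $O(\log n)$ in the exponent, extracts almost all the information about $f(x)$, whatever the shape of $f$ near $x$.

\section{Assumptions and Main Results}

\subsection{Assumptions}\label{s:ass}

We fix $d\ge1$, $\beta>0$ and $L>0$. Let $m$ be the largest integer strictly smaller than $\beta$, and $\gamma=\beta-m$. For an $m$ times continuously differentiable function $v$, set
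\[
[v]=\sup_{y\ne y'}\frac{|D^mv(y)-D^mv(y')|}{|y-y'|^\gamma},
\]
where vectors carry the Euclidean norm and multilinear forms the operator norm. For integer $\beta$, $[v]$ is the essential supremum of $|D^\beta v|$. The class $\F(L)$ consists of all densities $f$ on $\R^d$ with $[f]\le L$. Honesty and the moduli (\ref{omega}) always refer to this class. Throughout, $n\ge2$ and $\e=\la/n$.

We say that $x$ is an \emph{$H$-regular point} of $f$ if
\begin{equation}\label{harn}
\sup_Qf\le H\Big(\inf_Qf+t^\beta\Big)\quad\text{for every cube $Q$ with center $x$ and side $t>0$}.
\end{equation}
All cubes and boxes are parallel to the axes. If $\beta\le2$, every point is $H$-regular for every $f\in\F(L)$, with $H=H(\beta,d,L)$. Indeed, positivity gives
\[
f(y')\le f(y')+f(2y-y')\le 2f(y)+2L|y-y'|^\beta .
\]

\subsection{Efficient confidence bands}

We begin with the lower bound, which is a uniform version of Stein's lemma.

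\begin{prop}\label{p:low}
For every $\eta\in(0,1)$ there is $c=c(\eta)>0$ such that, for every honest band with exponent $\la$, every $f\in\F(L)$ and every $x\in\R^d$,
\begin{align*}
\bP_f\big(B_n^+(x)<f(x)+(1-\eta)\,\om_f^+(x,\la/n)\big)&\le e^{-c\la},\\
\bP_f\big(B_n^-(x)>f(x)-(1-\eta)\,\om_f^-(x,\la/n)\big)&\le e^{-c\la}.
\end{align*}
This remains true if coverage is required at the point $x$ only.
\end{prop}

Our main result says that the band (\ref{band}) attains it.

\begin{theo}\label{t:main}
The band (\ref{band}) is honest with exponent $\la$, for all $n\ge2$ and $\la>0$. Moreover, let $L'<L$ and $\eta>0$.
\begin{itemize}
\item[(i)] Assume that $d=1$ or $\beta\le2$. There is $C=C(\beta,d,L,L',\eta)$ such that, if $C\log n\le\la\le n/C$ and $f\in\F(L')$, then with $\bP_f$-probability at least $1-e^{-\la/C}$,
\[
0\le \hat B_n^+(x)-f(x)\le(1+\eta)\,\om_f^+(x,\la/n),\qquad
0\le f(x)-\hat B_n^-(x)\le(1+\eta)\,\om_f^-(x,\la/n)
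\]
simultaneously for all $x\in\R^d$.
\item[(ii)] For arbitrary $\beta$ and $d$, the same holds simultaneously for all $H$-regular points $x$ of $f$, with $C$ depending also on $H$.
\end{itemize}
In particular, if $d=1$ or $\beta\le2$, the band is efficient as soon as $\la_n/\log n\to\infty$ and $\la_n/n\to0$.
\end{theo}

\paragraph{Comments on Theorem \ref{t:main}}
\begin{itemize}
\item[1)] The error in (i) is relative, and each endpoint is compared with its own modulus. The statement is thus as precise at the zeros of $f$ and in its tails, where the width can be smaller by a power of $n/\la$, as in the bulk.
\item[2)] If $\la_n/\log n\to\infty$ and $\la_n/n\to0$, the exceptional probabilities are summable. The inequalities then hold almost surely for all large $n$, and the bands are asymptotic almost sure confidence regions in the sense of Mokkadem and Pelletier.
\item[3)] For $a>0$ and a suitable $H$, part (ii) covers the set $\{f\ge a\}$ and the points at distance at least $a$ from the support. By Taylor's formula, it covers all of $\R^d$ under the flatness condition $|D^jf|\le C'f^{1-j/\beta}$, $1\le j\le m$, of Ray and Schmidt-Hieber. Honesty always holds over the whole of $\F(L)$.
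\item[4)] The band uses $\beta$ and $L$; by Low (1997), information of this kind cannot be dispensed with. Its endpoints are the values of convex programs, but we make no claim about the cost of computing them.
\end{itemize}

\subsection{Cases in which no band is efficient}

\begin{theo}\label{t:log}
Let $\beta$ and $d$ be arbitrary, and assume that $\la_n\to\infty$ and $\liminf\la_n/\log n<\infty$. There are $f\in\F(L/2)$ and $\eta>0$ such that every sequence of honest bands with exponents $\la_n$ satisfies
\[
\limsup_{n\to\infty}\ \bP_f\big(\exists x,\ B_n^+(x)-f(x)>(1+\eta)\,\om_f^+(x,\la_n/n)\big)=1.
\]
\end{theo}

The next obstruction has nothing to do with simultaneity, since it appears at a single point.

\begin{theo}\label{t:three}
Let $d\ge2$, let $\beta\ge3$ be an integer, and set $\nu=\frac{(d-1)(\beta-2)}{3\beta(2\beta+d-2)}$. Assume that $\la_n\to\infty$ and $\la_n=O(n^b)$ for some $b<\nu/(2+\nu)$. For every $C>0$ there is $L'<L$ with the following property. For every sequence of honest bands with exponents $\la_n$, there are $f_n\in\F(L')$ and points $x_n$ with $\om^+_{f_n}(x_n,\la_n/n)>0$ such that
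\[
\bP_{f_n}\Big(B_n^+(x_n)-f_n(x_n)\ge C\,(\om_{f_n}^++\om_{f_n}^-)(x_n,\la_n/n)\Big)\longrightarrow1 .
\]
\end{theo}

The three theorems together give the following criterion.

\begin{cor}\label{c:iff}
Let $\beta$ be a positive integer, $\la_n\to\infty$ and $\la_n=n^{o(1)}$. An efficient sequence of bands exists if and only if $\la_n/\log n\to\infty$ and either $d=1$ or $\beta\le2$.
\end{cor}

For $d\ge2$ and non-integer $\beta>2$, we do not treat the points that are not covered by Theorem \ref{t:main}(ii).

\section{Particular cases}

We use the function $k(a,b)=a\log(a/b)-a+b$, $a,b\ge0$. It is jointly convex, $\KL(f,g)=\int k(f,g)$ for densities, and
\begin{equation}\label{k}
\frac{(a-b)^2}{2(a+b)}\le k(a,b)\le\frac{(a-b)^2}{b}.
\end{equation}
In this section, $f\in\F(L')$ with $L'<L$, and $\e\to0$.

\subsection{The optimal width for $\beta\le1$}

Set $p_\Delta(y)=\Delta-L|y-x|^\beta$ and
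\begin{align*}
\Delta^+&=\sup\Big\{\Delta\ge0:\ \int k\big(f,\max(f,f(x)+p_\Delta)\big)\le\e\Big\},\\
\Delta^-&=\sup\Big\{\Delta\in[0,f(x)]:\ \int k\big(f,\min(f,f(x)-p_\Delta)\big)\le\e\Big\}.
\end{align*}
Then $\om_f^\pm(x,\e)\le\Delta^\pm\le(1+o(1))\,\om_f^\pm(x,\e)$, uniformly in $x$ and $f$. The first inequality holds because $g\in\F(L)$ and $g(x)=f(x)\pm\Delta$ force $\pm(g-f(x))\ge p_\Delta$. For the second, the two modifications of $f$ have seminorm at most $L$, and they equal $f$ outside the ball of radius $(\Delta/(L-L'))^{1/\beta}$ around $x$. Lemma \ref{l:det} below shows that $\Delta^\pm\to0$ uniformly, so Lemma \ref{l:norm} applies.

For instance, let $d=\beta=1$. If $f$ is positive and differentiable at $x$, then
\[
\om_f^\pm(x,\e)\sim\Big(\frac{3f(x)\,(L^2-f'(x)^2)}{L}\,\e\Big)^{1/3}.
\]
If $f$ vanishes near $x$, then $\om_f^-=0$ and $\om_f^+\sim(L\e)^{1/2}$. The formulas for $\Delta^\pm$ describe the whole transition between these Gaussian and Poissonian regimes.

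\subsection{Comparison with the truncated kernel bands}

Let $\beta=2$. With bandwidth $h$ and exponent $n\e$, the band of Mokkadem and Pelletier has a half-width proportional to $(T_n(x)\,\e/h^d)^{1/2}$, where $T_n$ is a truncated estimate of $f$. Their undersmoothing condition reads $h^{d+4}/\e\to0$. Where $f(x)>0$, this half-width is therefore of larger order than $\e^{2/(d+4)}$, whereas $\om_f^\pm=O(\e^{2/(d+4)})$ by (\ref{rate}) below. On the other hand, their band does not require $L$, its coverage being established for each fixed density.

Let now $d=1$, and let $f$ vanish near $x$. Their truncation level is of larger order than $h$, so their half-width is of larger order than $\e^{1/2}$. The efficient width is
\[
\om_f^+(x,\e)\sim(L\e^2/4)^{1/3}.
\]
To see this, let $g(x)=\Delta$, $t_0=(\Delta/L)^{1/2}$ and $G(t)=(g(x+t)+g(x-t))/2$. We have $G(t)\ge\Delta-Lt^2/2$ on $[0,t_0]$. Positivity gives $G'^2\le2LG$, whence $G(t)\ge L(2t_0-t)^2/2$ on $[t_0,2t_0]$. The even function formed by these minorants has seminorm $L$ and mass $2\Delta^{3/2}L^{-1/2}$. Since $k(0,b)=b$, this gives the upper bound, and Lemma \ref{l:norm} gives the lower bound.

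\section{Proofs}

We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on $\beta,d,L$ and on the parameters declared to be fixed. We write $a\asymp b$ if $a\lesssim b\lesssim a$. For a grid $\A$, set $\KL_\A(f,g)=\sum_{A\in\A}k(P_f(A),P_g(A))$. Finally, set $\phi(r)=k(r,1)$.

\subsection{Preliminary lemmas}

The following four lemmas are proved in the Appendix.

\begin{lemma}\label{l:poly}
Let $[v]\le2L$, let $Q$ be a cube of side $t$, and set $N=t^\beta+\sup_Q|v|$.
\begin{itemize}
\item[(a)] On $Q$, $|D^jv|\lesssim Nt^{-j}$ for $j\le m$, and $|v(y)-v(y')|\lesssim N(|y-y'|/t)^{\min(\beta,1)}$.
\item[(b)] If $\sup_Q|v|\le\theta t^\beta$ with $\theta\le1$, then $|D^jv|\lesssim\theta^{\gamma/\beta}t^{\beta-j}$ on $Q$ for $j\le m$.
\item[(c)] There are $c,C>0$ such that, for every box of diameter at most $t$ and every point $y$ of it, $|v|\ge c|v(y)|-Ct^\beta$ on at least half of the box.
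\end{itemize}
The elements of $\F(L)$ and their derivatives of order at most $m$ are uniformly bounded.
\end{lemma}

\begin{lemma}\label{l:det}
Let $f,g\ge0$ satisfy $[f],[g]\le L$ and $k(\int_Qf,\int_Qg)\le\e$ for all cubes $Q$. Let $\theta\in(0,1]$. For every cube $Q$ of side $t$, the number $N=\sup_Q|g-f|$ satisfies
\[
N\le\theta t^\beta\qquad\text{or}\qquad t^dN^2\le C_\theta\,\e\,\sup_Q(f+g).
\]
\end{lemma}

By convexity, the hypothesis of Lemma \ref{l:det} holds when $\int k(f,g)\le\e$. Taking $\theta=1$ and $t=\e^{1/(2\beta+d)}$, we get
\begin{equation}\label{rate}
\om_f^\pm(x,\e)\le C_0\,\e^{\beta/(2\beta+d)}\qquad\text{for all }f\in\F(L),\ x\in\R^d.
\end{equation}
Replacing $g$ by $f+(g-f)/s$ in (\ref{omega}) also shows that
\begin{equation}\label{conc}
\om_f^\pm(x,s\e)\le s\,\om_f^\pm(x,\e)\qquad\text{for } s\ge1.
\end{equation}

\begin{lemma}\label{l:norm}
For $L'<L$ and $\eta>0$ there is $\delta\in(0,\eta)$ such that the following holds for all $f\in\F(L')$, $x\in\R^d$ and $\e\le\delta$. First, $\om_f^\pm(x,\e)\ge\sqrt\e f(x)/4$. Second, let $v\ge0$ be equal to $f$ outside a set of Lebesgue measure at most $\delta$, with $[v]\le L+\delta$ and $\int k(f,v)\le\e$. Then
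\[
\pm(v(x)-f(x))\le(1+\eta)\,\om_f^\pm(x,\e).
\]
\end{lemma}

\begin{lemma}\label{l:dev}
Let $f$ and $g$ be densities.
\begin{itemize}
\item[(a)] For $t>0$, with $\bP_f$-probability at least $1-e^{-t}$, we have $nI_\A(f)\le t+\pi_n(K)$ for all $K$ and all $K$-grids $\A$.
\item[(b)] For $\eta\in(0,1)$ and every $K$-grid $\A$,
\[
\KL_\A\big(f,(1-\eta)g+\eta f\big)\le I_\A(g)+\frac{1-\eta}{\eta}\,I_\A(f)+C_\eta\,\frac{K^d\log n}{n}.
\]
\end{itemize}
\end{lemma}

\subsection{Proof of Proposition \ref{p:low}}

We treat the upper endpoint; the other one is symmetric. Set $t=\eta/2$. Choose $g\in\F(L)$ with $\KL(f,g)\le\e$ and $g(x)-f(x)\ge(1-t)\om_f^+(x,\e)$, and set $\bar g=(1-t)g+tf$. Then
\[
\bar g\in\F(L),\qquad \KL(f,\bar g)\le(1-t)\e,\qquad f/\bar g\le1/t .
\]
On the event $E$ of the statement, $B_n^+(x)<\bar g(x)$. Hence $\bP_{\bar g}(E)\le e^{-\la}$.

For $s>0$ and $0\le r\le1/t$, a comparison of second derivatives gives
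\[
r^{1+s}-1-(1+s)(r-1)\le s(1+s)t^{-s}\phi(r).
\]
Choose $s=s(t)$ such that $(1+s)t^{-s}(1-t)\le1-t/2$. Then $\int f^{1+s}\bar g^{-s}\le1+s(1-t/2)\e$, and H\"older's inequality yields
\[
\bP_f(E)^{1+s}\le\bP_{\bar g}(E)^s\Big(\int f^{1+s}\bar g^{-s}\Big)^n\le e^{-st\la/2}.\qquad\Box
\]

\subsection{Proof of Theorem \ref{t:main}}

A density $g$ that is close to $f$ on all coarse grids may still be very far from $f$ in divergence. The next lemma, which is the core of the proof, replaces it by a function that is close in divergence and has the same value at $x$.

\begin{lemma}\label{l:key}
Let $\eta,\delta\in(0,1)$ and $H\ge1$. There are $K\ge3$ and $\e_0>0$ with the following property. Let $\e\le\e_0$, and let $f,g\in\F(L)$ satisfy $g\ge\eta f$ and $\KL_\A(f,g)\le\e$ for all $K$-grids $\A$. Let $x\in\R^d$, and assume that $d=1$ or that $x$ is $H$-regular for $f$. Then there is $v\ge0$, equal to $f$ outside a cube of volume at most $\delta$, such that
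\[
v(x)=g(x),\qquad[v]\le L+\delta,\qquad\int k(f,v)\le(1+\delta)\e .
\]
\end{lemma}

\paragraph{Proof of Lemma \ref{l:key}}
Set $u=g-f$, so that $|u|\le g/\eta$, and put $u/g=0$ where $g=0$. Up to its boundary, every cube is a cell of a $K$-grid, so Lemma \ref{l:det} applies.

\paragraph{Step 1: choice of a window.}
Let $\theta\in(0,1]$ be small, to be fixed in Step 2, and choose $\Gamma>C_\theta(1+1/\eta)/\theta^2$. By continuity, there is a cube $W$ with center $x$ whose side $R$ satisfies
\begin{equation}\label{window}
R^{2\beta+d}=\Gamma\e V,\qquad\text{where } V=R^\beta+\sup_Wg .
\end{equation}
Since $g\lesssim1$, the volume of $W$ is at most $\delta$ if $\e_0$ is small. If we had $\sup_W|u|>\theta R^\beta$, Lemma \ref{l:det} would give $\theta^2R^{2\beta+d}\le C_\theta(1+1/\eta)\e V$, contrary to the choice of $\Gamma$. Thus
\begin{equation}\label{small}
\sup_W|u|\le\theta R^\beta .
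\end{equation}

\paragraph{Step 2: gluing $g$ to $f$.}
Let $\chi$ be smooth and supported in $W$, with $0\le\chi\le1$, $\chi(x)=1$ and $|D^j\chi|\lesssim R^{-j}$ for $j\le m+1$. Set $v=(1-\chi)f+\chi g$. Then $v\ge0$, $v(x)=g(x)$, and
\[
D^mv=(1-\chi)D^mf+\chi D^mg+E,
\]
where $E$ is a sum of products of $D^{m-j}\chi$ and $D^ju$ with $j<m$. By (\ref{small}) and Lemma \ref{l:poly}(b), $|E|+R|DE|\lesssim\theta^{\gamma/\beta}R^\gamma$. The $\gamma$-H\"older constant of $E$ is therefore $O(\theta^{\gamma/\beta})$.

Between $y'\in W$ and any $y$, the increment of $D^mv-E$ is a convex combination of the increments of $D^mf$ and $D^mg$, plus the term $(\chi(y)-\chi(y'))D^mu(y')$. This term is $O(\theta^{\gamma/\beta}|y-y'|^\gamma)$. Outside $W$, $v=f$. Hence $[v]\le L+O(\theta^{\gamma/\beta})$, and we fix $\theta$ so that $[v]\le L+\delta$.

By convexity, $k(f,v)\le\chi\,k(f,g)$. It remains to prove that
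\begin{equation}\label{goal}
\int_Wk(f,g)\le(1+\delta)\e .
\end{equation}
From now on, $\eta,\delta,H,\theta$ and $\Gamma$ are fixed.

\paragraph{Step 3: reduction to an approximation by step functions.}
We claim that, for every $\tau>0$, there is a grid $\A$ with at most $K(\tau)$ intervals on each axis, of which $W$ is a union of cells, and a function $s$ constant on the cells, such that
\begin{equation}\label{step}
\int_W\Big(\frac ug-s\Big)^2g\le\tau\e .
\end{equation}
The proof of the claim will use the hypothesis on grids only through Lemma \ref{l:det}.

Let us first deduce (\ref{goal}). There is a constant $C$ such that
\[
\phi(r)\le(1+\delta/2)\,\phi(\bar r)+C(r-\bar r)^2\qquad\text{for all }r,\bar r\in[0,1/\eta].
\]
Near $(1,1)$, this holds because $\sqrt\phi$ is Lipschitz near $1$. Near the other points of the diagonal, it holds because $\phi$ is continuous and positive. Elsewhere, it holds because $\phi$ is bounded.

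Apply this with $r=1-u/g$, and with $\bar r=P_f(A)/P_g(A)$ on the cell $A$. The function $\bar r$ is the best approximation of $r$ in $L^2(g)$ by functions constant on the cells. Since $k(f,g)=g\,\phi(r)$, we obtain
\[
\int_Wk(f,g)\le(1+\delta/2)\,\KL_\A(f,g)+C\tau\e .
\]
Refining a grid increases $\KL_\A$. So (\ref{goal}) follows with $\tau=\delta/(2C)$ and $K=\max(3,K(\tau))$.

\paragraph{Step 4: proof of (\ref{step}) when $V\lesssim R^\beta$ or $\inf_Wg\gtrsim V$.}
Let $\sigma>0$ be small. By Lemma \ref{l:poly}(a) and (\ref{small}), we can cut $W$ into a number of equal cubes depending only on $\sigma$, on each of which $u$ oscillates by at most $\sigma^4R^\beta$ and $g$ by at most $\sigma^4V$.

On a cube where $\inf g\ge\sigma V$, the ratio $u/g$ oscillates by at most $2\sigma^2R^\beta/V$, and we take for $s$ one of its values. By (\ref{window}), these cubes contribute at most $4\sigma^4R^{2\beta+d}/V=4\sigma^4\Gamma\e$ to (\ref{step}).

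On the other cubes, we take $s=0$. There $u^2/g\lesssim g\le2\sigma V$, so their contribution is at most of order $\sigma VR^d=\sigma(V/R^\beta)^2\,\Gamma\e$. If $V\lesssim R^\beta$, this is $O(\sigma\e)$. If $\inf_Wg\gtrsim V$, there is no such cube for small $\sigma$. In both cases (\ref{step}) holds.

If $x$ is $H$-regular, (\ref{harn}) and (\ref{small}) give $V\lesssim\inf_Wg+R^\beta$, so one of these two cases occurs. This includes all points when $\beta\le2$.

\paragraph{Step 5: proof of (\ref{step}) when $d=1$, $\beta>2$ and $V\ge MR^\beta$.}
Here $M$ is a large constant depending only on $\beta$ and $L$. The ratio $u/g$ may now vary on arbitrarily many scales near the small values of $g$. We show that only a bounded number of these scales matter.

Divide lengths by $R$, functions by $R^\beta$, and $\e$ by $R^{\beta+1}$. This preserves the seminorms, the hypothesis of Lemma \ref{l:det} and (\ref{step}). We may thus assume that $R=1$, $V\ge M$ and $\Gamma\e=1/V$.

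By Lemma \ref{l:poly}(a) and Taylor's formula, $\max_{j\le m}|g^{(j)}(y)|\asymp V$ at every $y\in W$ if $M$ is large, and each $g^{(j)}$ has $\gamma$-H\"older constant $O(V)$ on $W$. We can therefore cut $W$ into a bounded number of intervals, on each of which $|g^{(i)}|\asymp V$ for some $i\le m$. Let $Z$ consist of the endpoints of these intervals and, in each interval, of the zeros of $g,\dots,g^{(i-1)}$. By Rolle's theorem, $Z$ has bounded cardinality.

Let $y\in W\setminus Z$ and $t=\mathrm{dist}(y,Z)$. We have $t|g^{(j+1)}(y)|\lesssim|g^{(j)}(y)|$ for $j<i$, by downward induction on $j$. Indeed, $|g^{(j+1)}|$ is comparable to $|g^{(j+1)}(y)|$ on $[y-t/2,y+t/2]$: this is clear if $j+1=i$, and otherwise the induction hypothesis bounds its logarithmic derivative by $O(1/t)$. As $g^{(j)}$ keeps its sign on this interval, the inequality follows by integrating over the half on which $|g^{(j)}|$ decreases away from $y$. In particular $t^iV\lesssim g(y)$. Since $t\le1$ and all derivatives are $O(V)$, we get
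\begin{equation}\label{jet}
t^j|g^{(j)}(y)|\lesssim g(y)\quad(j\le m),\qquad t^\beta V\le t^mV\lesssim g(y).
\end{equation}
By Taylor's formula, $g\lesssim g(y)$ on $[y-2t,y+2t]$.

The set $W\setminus Z$ is the union of a bounded number of intervals of the form $\{y=z\pm t:\ 0<t\le t_0\}$, where the sign is fixed and $z$ is a point of $Z$ nearest to $y$. It suffices to treat one of them. Set
\[
a(t)=\max\Big(t^\beta,\ \max_{j\le m}|u^{(j)}(z)|\,t^j\Big),\qquad
b(t)=\max_{l\le m,\ l\text{ even}}|g^{(l)}(z)|\,t^l,\qquad
q(t)=\frac{t\,a(t)^2}{b(t)} .
\]
Lemma \ref{l:poly}(a) on $[z-t,z+t]$ gives $b(t)\lesssim g(y)$. Conversely, since $g$ is nonnegative on both sides of $z$,
\[
g(y)\le g(z+t)+g(z-t)\lesssim b(t)+t^\beta .
\]
By (\ref{jet}), $t^\beta\lesssim g(y)/M$, with a constant that does not depend on $M$. For $M$ large, we conclude that $g(y)\asymp b(t)$. Taylor's formula gives $|u(y)|+t|u'(y)|\lesssim a(t)$. Together with (\ref{jet}), this yields
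\begin{equation}\label{ratio}
\frac{u(y)^2}{g(y)}\lesssim\frac{q(t)}{t},\qquad\Big|\Big(\frac ug\Big)'(y)\Big|\lesssim\frac{a(t)}{t\,b(t)} .
\end{equation}

The function $q$ has two properties.

First, $q\lesssim\e$. Indeed, Lemmas \ref{l:poly}(a) and \ref{l:det}, applied on $[z-t,z+t]$, show that either $t\,a(t)^2\lesssim\e\,b(t)$ or $a(t)\lesssim t^\beta$. In the latter case, (\ref{jet}) gives $q(t)\lesssim1/V=\Gamma\e$.

Second, $(0,t_0]$ splits into a bounded number of intervals on each of which $q$ is a constant times a power of $t$. The exponent is $1+2j-l$ with $l$ even, or $1+2\beta-l$. \emph{Its absolute value is therefore at least one.}

It follows that, for $\sigma\in(0,1/2)$,
\[
\int_0^{t_0}q(t)\,\frac{dt}{t}\lesssim\e,\qquad\int_{\{q\le\sigma\e\}}q(t)\,\frac{dt}{t}\lesssim\sigma\e,
\]
and that $\{q>\sigma\e\}$ is a bounded union of intervals whose endpoints have ratio $O(1/\sigma)$. We take $s=0$ on $\{q\le\sigma\e\}$. We cut $\{q>\sigma\e\}$ into $O(\sigma^{-1}\log(1/\sigma))$ intervals whose endpoints have ratio at most $1+\sigma$. On each of them, $u/g$ oscillates by $O(\sigma a/b)$ by (\ref{ratio}), and we take for $s$ one of its values. The total error in (\ref{step}) is $O(\sigma\e+\sigma^2\e)$. This proves (\ref{step}), and the lemma. $\Box$

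\paragraph{End of the proof of Theorem \ref{t:main}}
Honesty is Lemma \ref{l:dev}(a) with $t=\la$. When $\beta\le2$, all points are $H$-regular for a fixed $H$, so Lemma \ref{l:key} covers both (i) and (ii).

Fix $\eta\in(0,1)$. Take $\delta$ from Lemma \ref{l:norm}, and then $K$ and $\e_0$ from Lemma \ref{l:key}. By Lemma \ref{l:dev}(a), with probability at least $1-e^{-\eta^2\la}$, we have $nI_\A(f)\le\eta^2\la+\pi_n(K')$ for all $K'$ and all $K'$-grids. We work on this event, on which $f\in D_n$.

Let $g\in D_n$ and $\bar g=(1-\eta)g+\eta f$. By Lemma \ref{l:dev}(b), every rational $K$-grid satisfies
\[
\KL_\A(f,\bar g)\le(1+\eta)\e+C_{\eta,K}\frac{\log n}{n}\le(1+2\eta)\e,
\]
provided that $\la\ge C\log n$ with $C$ large. Since $\bar g\ge\eta f$, the left side is continuous in the cut points, so the bound holds for all $K$-grids.

If moreover $\e\le1/C$ with $C$ large, we may apply Lemma \ref{l:key} to $f$ and $\bar g$ at any admissible point $x$, and then Lemma \ref{l:norm} to the resulting function $v$. With (\ref{conc}), this gives
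\[
\pm(1-\eta)(g(x)-f(x))\le(1+\eta)\,\om_f^\pm\big(x,(1+\delta)(1+2\eta)\e\big)\le(1+\eta)^2(1+2\eta)\,\om_f^\pm(x,\e).
\]
We take the supremum over $g\in D_n$. As $\eta$ is arbitrary, the theorem follows. $\Box$

\subsection{Proof of Theorem \ref{t:log}}

This proof and the next one use the classical $\chi^2$ bound for mixtures (see Ingster and Suslina (2003)). We work along a subsequence on which $\la=O(\log n)$.

Let $f\in\F(L/2)$ be equal to a positive constant on the unit cube. Let $\psi$ be smooth and supported in the unit ball, with $\psi(0)=1$ and $\int\psi=0$. Set $\rho=\e^{1/(2\beta+d)}$. For constants $\Gamma,\tau>0$ to be chosen, set
\[
b_j(y)=\tau\rho^\beta\,\psi\Big(\frac{y-x_j}{\Gamma\rho}\Big),\qquad f_j=f+b_j,\qquad 1\le j\le N,
\]
where the supports are disjoint subsets of the unit cube and $N\asymp(\Gamma\rho)^{-d}$.

Set $\eta=\tau/(4C_0)$, with $C_0$ as in (\ref{rate}). Then $[b_j/\eta]=4C_0[\psi]\Gamma^{-\beta}$ does not depend on $\tau$, and we fix $\Gamma$ so that it is at most $L/2$. The $\chi^2$ divergence of $N^{-1}\sum_j\bP_{f_j}$ from $\bP_f$ equals
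\[
\frac1N\Big[\Big(1+\int\frac{b_1^2}{f}\Big)^n-1\Big]\le\frac{\exp(C\tau^2\Gamma^d\la)}{N}.
\]
Since $N$ grows at least like a power of $n$, we can fix $\tau$ so small that this tends to zero and that $\eta<1$.

For large $n$, $w_j=f+b_j/\eta$ belongs to $\F(L)$, and $f_j=(1-\eta)f+\eta w_j$. If $g\in\F(L)$ and $\KL(f,g)\le\e$, then $g_j=(1-\eta)g+\eta w_j$ belongs to $\F(L)$, and $\KL(f_j,g_j)\le\e$ by joint convexity. Hence $\om_{f_j}^+\ge(1-\eta)\om_f^+$.

By Proposition \ref{p:low} and (\ref{rate}), with $\bP_{f_j}$-probability at least $1-e^{-c\la}$,
\[
B_n^+(x_j)-f(x_j)\ge4\eta C_0\rho^\beta+(1-\eta)^2\om_f^+(x_j,\e)>(1+\eta)\,\om_f^+(x_j,\e).
\]
The event of the theorem thus has probability tending to one under the mixture, and therefore under $\bP_f$. $\Box$

\subsection{Proof of Theorem \ref{t:three}}

We start from a density that nearly vanishes on a hyperplane, and add along this hyperplane a fine oscillation whose $\beta$-th derivative is close to $L$ in absolute value. Every alternative of small divergence must reproduce the oscillation, and then has almost no smoothness left to tilt across the hyperplane. The sample, however, cannot reveal that the oscillation is present.

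Write $y=(y',z)$ with $y'=(y_1,\dots,y_{d-1})$. Set $\Lambda=\log n$, and define $\rho$, $h$ and $\mu$ by
\[
\rho^{2\beta+d-2}=\e,\qquad h^{3\beta/2}=\Lambda\rho^{2\beta-1},\qquad\mu=h^{3\beta/2+d-1}.
\]
Since $\beta>2$ and $\rho$ decreases at least like a power of $n$,
\begin{equation}\label{scales}
\Lambda\rho\to0,\qquad\frac h\rho\to0,\qquad\frac{\rho^{2\beta-2}}{h^\beta}\to0,\qquad\frac\e\mu=\frac1\Lambda\Big(\frac\rho h\Big)^{d-1}.
\end{equation}

\paragraph{Step 1: the densities.}
For a small constant $c_0>0$ and large $n$, there is $\bar f\in\F(L/2)$ equal to $c_0z^2+2Lh^\beta$ on the unit ball. To obtain it, multiply this polynomial by a fixed cutoff, and put the remaining mass in a wide smooth bump elsewhere. As $\beta\ge3$, $D^\beta\bar f=0$ on the unit ball.

Let $\kappa\in(0,1/2)$ and $L'=(1-\kappa)L$. Choose a smooth function $\psi$ supported in $(-\frac12,\frac12)^d$, odd in $y_1$ and even in $z$, such that
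\[
|\psi|\le1,\qquad[\psi]\le1,\qquad\int\big(\partial_1^\beta\psi(y',0)\big)^2dy'\ge1-\kappa .
\]
One can take $\psi(y)=(1-\kappa/8)J^{-\beta}\chi_0(y)p(Jy_1)$ with $J$ large. Here $\chi_0$ is a cutoff, even in each variable and equal to one on most of the cube, and $p$ is a smooth odd periodic function such that $|p^{(\beta)}|\le1$, with equality on most of a period.

Let $y^{(1)},\dots,y^{(N)}$ be the points of $h\mathbb{Z}^{d-1}\times\{0\}$ within distance $\Lambda\rho$ of the origin. For $\xi\in\{-1,1\}^N$, set
\[
f_\xi=\bar f+\sum_{j\le N}\xi_j\psi_j,\qquad\psi_j(y)=L'h^\beta\psi\big((y-y^{(j)})/h\big).
\]
For large $n$, $f_\xi\in\F(L')$.

\paragraph{Step 2: the oscillation is undetectable.}
We have
\[
\mu_j:=\int\frac{\psi_j^2}{\bar f}\lesssim h^{2\beta+d-1}\int\frac{dz}{z^2+h^\beta}\lesssim\mu .
\]
Moreover, $N\asymp(\Lambda\rho/h)^{d-1}\ge\e^{-\nu}$ and $N\mu\asymp\Lambda^d\e$. With independent uniform signs $\xi,\xi'$, the $\chi^2$ divergence of $2^{-N}\sum_\xi\bP_{f_\xi}$ from $\bP_{\bar f}$ is
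\[
\mathbb{E}\Big(1+\sum_j\xi_j\xi_j'\mu_j\Big)^n-1\le\exp\Big(\frac{n^2}2\sum_j\mu_j^2\Big)-1 .
\]
It tends to zero, because $n^2N\mu^2\lesssim\Lambda^{2d}\la^{2+\nu}n^{-\nu}\to0$.

\paragraph{Step 3: every honest band is wide.}
Let $\theta\in(0,1/2)$ and $x_n=(0,\theta\rho)$. Let $\chi$ be a smooth radial cutoff supported in the unit ball and equal to one on the ball of radius $1/2$. Set $w(y)=a\rho^{\beta-1}z\,\chi(y/\rho)$.

We have $\int w=0$ and $[w]\lesssim a$. By (\ref{scales}), $|w|\le\bar f/2$ for large $n$. By (\ref{k}), $\KL(\bar f,\bar f+w)\lesssim a^2\rho^{2\beta+d-2}=a^2\e$. Hence, for a small constant $a>0$ that depends neither on $\kappa$ nor on $\theta$,
\[
\om_{\bar f}^+(x_n,\e)\ge a\theta\rho^\beta .
\]
For large $n$, $f_\xi(x_n)=\bar f(x_n)>0$ for all $\xi$. By Proposition \ref{p:low} and Step 2, there are signs $\xi=\xi(n)$ such that
\begin{equation}\label{wide}
\bP_{f_\xi}\big(B_n^+(x_n)-f_\xi(x_n)\ge a\theta\rho^\beta/2\big)\to1 .
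\end{equation}

\paragraph{Step 4: close alternatives reproduce the oscillation.}
Let $g\in\F(L)$ satisfy $\KL(f_\xi,g)\le\e$, and set $u=g-f_\xi$. By (\ref{k}),
\begin{equation}\label{tri}
\int\frac{u^2}{2f_\xi+|u|}\le2\e .
\end{equation}
On the hyperplane $\{z=0\}$, the derivatives of $g$ of order $\beta-1$ are Lipschitz. We may therefore define, for almost every $y'$,
\[
G_1=\partial_1^\beta g(y',0),\qquad G_2=\partial_1^{\beta-1}\partial_zg(y',0),\qquad S=\partial_1^\beta f_\xi(y',0).
\]
Evaluate $D^{\beta-1}g(y+te_1)-D^{\beta-1}g(y)$ at $(e_1,\dots,e_1,e)$, where $e$ is a unit vector in the plane of $e_1$ and $e_d$, and let $t\to0$. This gives
\begin{equation}\label{circle}
G_1^2+G_2^2\le L^2 .
\end{equation}
Since $\partial_zf_\xi(y',0)=0$ near the origin, we also have $G_2=\partial_1^{\beta-1}\partial_zu(y',0)$ there.

Call \emph{cells} the $(d-1)$-dimensional cubes of side $h$ centered at the points $y^{(j)}$. Fix $\kappa$ and $\tau>0$, and call a cell \emph{bad} if $|u(\cdot,0)|>\tau h^\beta$ at one of its points.

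Above a bad cell, consider a box containing this point, whose base is a subcube of side $c_\tau h$ and whose last side is $[-h^{\beta/2},h^{\beta/2}]$. On this box $f_\xi\lesssim h^\beta$. If $c_\tau$ is small and $n$ is large, Lemma \ref{l:poly}(c) gives $|u|\gtrsim\tau h^\beta$ on half of it. Each bad cell thus contributes at least $c'_\tau\mu$ to (\ref{tri}). By (\ref{scales}), the number of bad cells is $o((\rho/h)^{d-1})$.

On any other cell, $\beta$ integrations by parts in $y_1$ show that the mean of $(G_1-S)S=S\,\partial_1^\beta u$ is at most $C_\kappa\tau$ in absolute value. On all cells, $|(G_1-S)S|\le2L^2$, and the mean of $S^2$ lies between $(1-\kappa)^3L^2$ and $L^2$.

Fix $T>0$, and let $\langle\cdot\rangle$ denote the mean over $[-T\rho,T\rho]^{d-1}$. Since $\tau$ is arbitrary and $h/\rho\to0$, we get $\langle G_1S\rangle\ge(1-\kappa)^3L^2-o(1)$. By the Cauchy--Schwarz inequality, $\langle G_1^2\rangle\ge(1-\kappa)^6L^2-o(1)$. Then (\ref{circle}) gives, uniformly in $\xi$ and $g$,
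\begin{equation}\label{stiff}
\Big\langle\big(\partial_1^{\beta-1}\partial_zu(\cdot,0)\big)^2\Big\rangle\le6\kappa L^2+o(1).
\end{equation}

\paragraph{Step 5: the envelope of $f_\xi$ is narrow.}
Set $\tilde u(y)=\rho^{-\beta}u(\rho y)$ and $\tilde f(y)=\rho^{-2}f_\xi(\rho y)$. Then $[\tilde u]\le2L$, and $\tilde f\to c_0z^2$ on compact sets, uniformly in $\kappa$ and $\xi$. Inequality (\ref{tri}) becomes
\[
\int\frac{\tilde u^2}{2\tilde f+\rho^{\beta-2}|\tilde u|}\le2 .
\]
By Lemma \ref{l:poly}(c) and (a), $\tilde u$ and its derivatives of order at most $\beta-1$ are bounded on $[-1,1]^d$, by a constant that does not depend on $\kappa$. In particular,
\begin{equation}\label{taylor}
|\tilde u(0,\theta)|\le|\tilde u(0)|+|\partial_z\tilde u(0)|+C_1\theta^2,
\end{equation}
with $C_1$ independent of $\kappa$ and $\theta$.

We claim that, given $\theta$, there is $\kappa$ such that $|\tilde u(0)|+|\partial_z\tilde u(0)|\le\theta^2$ for all large $n$, all $\xi$ and all $g$ as above. Suppose not. Take counterexamples with $\kappa_i\to0$ and $n_i\to\infty$, where $n_i$ is so large that the left side of (\ref{stiff}) is at most $7\kappa_iL^2$ for $T=1,\dots,i$. By the Arzel\`a--Ascoli theorem, a subsequence of the functions $\tilde u_i$ converges in $C^{\beta-1}$ on compact sets to a function $U$ with $[U]\le2L$. Fatou's lemma and (\ref{stiff}) give
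\[
\int\frac{U^2}{z^2}<\infty,\qquad\partial_1^{\beta-1}\partial_zU(\cdot,0)=0\ \text{ in the sense of distributions}.
\]
The first property forces $U(\cdot,0)=0$. It also shows that $U$ is square integrable on $\{|z|\le1\}$. By Lemma \ref{l:poly}(c) on small cubes, $U$ tends to zero at infinity in this slab, and by Lemma \ref{l:poly}(b) so does $\partial_zU(\cdot,0)$. The second property says that $\partial_zU(\cdot,0)$ is a polynomial in $y_1$, which must therefore vanish. Thus $U(0)=\partial_zU(0)=0$, a contradiction.

For this $\kappa$, (\ref{taylor}) gives $\om_{f_\xi}^\pm(x_n,\e)\le(C_1+1)\theta^2\rho^\beta$ for all large $n$ and all $\xi$. These moduli are positive by Lemma \ref{l:norm}. Choosing $\theta\le a/(4C(C_1+1))$ and comparing with (\ref{wide}) proves the theorem. $\Box$

\section{Appendix}

\subsection{Proof of Lemma \ref{l:poly}}

Let $p$ be the Taylor polynomial of degree $m$ of $v$ at a point of the cube or box under consideration. On this set, $|D^j(v-p)|\lesssim t^{\beta-j}$ for $j\le m$. Part (a) follows from the equivalence of norms on the polynomials of degree at most $m$. Part (b) is (a) applied to subcubes of side $\theta^{1/\beta}t$.

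A nonzero polynomial vanishes only on a null set. By compactness, there is $c>0$ such that every polynomial $p$ of degree at most $m$ satisfies $|p|\ge c\sup|p|$ on half of the unit cube, the supremum being taken over this cube. This property is invariant under affine maps, which gives (c).

The last assertion follows from (c) on unit cubes and $\int f=1$, and then from (a). $\Box$

\subsection{Proof of Lemma \ref{l:det}}

Assume that $N>\theta t^\beta$. By Lemma \ref{l:poly}(a), there is a subcube $Q'$ of side $c_\theta t$ on which $g-f$ has a constant sign and $|g-f|\ge N/2$. By (\ref{k}),
\[
\e\ge k\Big(\int_{Q'}f,\int_{Q'}g\Big)\ge\frac{(c_\theta t)^dN^2}{8\sup_Q(f+g)}.\qquad\Box
\]

\subsection{Proof of Lemma \ref{l:norm}}

Here $L'$ is fixed. Since $f\lesssim1$, there is a smooth cutoff $\chi$ of fixed radius with $0\le\chi\le1$, $\chi(x)=1$ and $\int\chi f\le1/2$. The densities
\[
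g=f\Big(1\pm\frac{\sqrt\e}{2}\Big(\chi-\int\chi f\Big)\Big)
\]
satisfy $[g]\le L'+O(\sqrt\e)\le L$ for small $\delta$, and $\KL(f,g)\le\e$ by (\ref{k}). This gives the first assertion.

For the second, let $S$ be the set where $v\ne f$, and set $J=\int(v-f)$, which is finite by (\ref{k}). By (\ref{k}) and the Cauchy--Schwarz inequality, $J^2\le2\e(2P_f(S)+|J|)$. Hence $|J|\lesssim\sqrt{\e\delta}$.

The density $w=v/(1+J)$ satisfies $[w]\le L+O(\delta)$ and
\[
\KL(f,w)=\int f\log(f/v)+\log(1+J)\le\int k(f,v)\le\e .
\]
For some $t=O(\delta)$, the density $(1-t)w+tf$ belongs to $\F(L)$, and its divergence from $f$ is at most $\e$. Thus $\pm(w(x)-f(x))\le\om_f^\pm(x,\e)/(1-t)$.

Finally, $v-f=(1+J)(w-f)+Jf$, and the first assertion gives $|J|f(x)\lesssim\sqrt\delta\,\om_f^\pm(x,\e)$. We obtain $\pm(v(x)-f(x))\le(1+O(\sqrt\delta))\,\om_f^\pm(x,\e)$, and it suffices to take $\delta$ small. $\Box$

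\subsection{Proof of Lemma \ref{l:dev}}

\paragraph{Part (a).}
We use the method of types (Dembo and Zeitouni (1998), Lemmas 2.1.2 and 2.1.9): for a fixed partition $\mathcal B$ into at most $J$ sets and $s>0$,
\begin{equation}\label{types}
\bP_f\Big(n\sum_{B\in\mathcal B}P_n(B)\log\frac{P_n(B)}{P_f(B)}>s\Big)\le(n+1)^Je^{-s}.
\end{equation}

Cut each axis into $2dn$ quantile intervals of marginal probability $1/(2dn)$ under $f$. Given a $K$-grid $\A$, replace each of its cut points by the ends of the quantile interval containing it. This gives a product partition $\mathcal B$ with at most $(2K)^d$ cells. For each $K$, at most $(2dn)^{dK}$ partitions $\mathcal B$ arise in this way.

Let $\tilde P$ be the probability whose restriction to a cell $B$ is $P_f(B)P_n(\cdot\,|B)$ if $P_n(B)>0$, and is that of $P_f$ otherwise. For $A\in\A$, the union of the cells of $\mathcal B$ that meet $A$ exceeds $A$ by a subset of at most $2d$ quantile slabs. Hence $\tilde P(A)\le P_f(A)+1/n$. By the data processing inequality, almost surely,
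\[
I_\A(f)\le\sum_{A\in\A}P_n(A)\log\frac{P_n(A)}{\tilde P(A)}\le\int\log\frac{dP_n}{d\tilde P}\,dP_n=\sum_{B\in\mathcal B}P_n(B)\log\frac{P_n(B)}{P_f(B)} .
\]
We have $\pi_n(K)\ge(2K)^d\log(n+1)+dK\log(2dn)+K$. By (\ref{types}) and a union bound, the probability of failure is at most $\sum_{K\ge1}e^{-t-K}\le e^{-t}$.

\paragraph{Part (b).}
Set $\alpha=1-\eta$. For $r\ge0$,
\[
k(1,\eta+\alpha r)\le(\alpha+\eta r-r^\eta)/\eta .
\]
Indeed, both sides vanish at $r=1$ together with their first derivatives. Their second derivatives are $\alpha^2/(\eta+\alpha r)^2$ and $\alpha r^{\eta-2}$, and $(\eta+\alpha r)^2\ge\alpha r\cdot r^\alpha$.

Set $p_A=P_f(A)+1/n$, $q_A=P_g(A)+1/n$ and $\Sigma=\sum_Ap_A^\alpha q_A^\eta$. Jensen's inequality with respect to $P_n$ gives
\[
1-\Sigma\le-\log\Sigma\le\alpha I_\A(f)+\eta I_\A(g);
\]
this is the variational bound for the R\'enyi divergence (see van Erven and Harremo\"es (2014)). Therefore
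\[
\sum_Ak(p_A,\eta p_A+\alpha q_A)\le\frac{1+K^d/n-\Sigma}{\eta}\le I_\A(g)+\frac\alpha\eta I_\A(f)+\frac{K^d}{\eta n}.
\]

It remains to remove the terms $1/n$. Let $a=P_f(A)$ and $b=\eta P_f(A)+\alpha P_g(A)$. For $0<s\le1/n$, the derivative of $k(a+s,b+s)$ in $s$ is $\log r+1-r$, where $r=(a+s)/(b+s)$ lies in $[s/2,1/\eta]$. Integrating over $s$, we get
\[
k(a,b)\le k(a+1/n,b+1/n)+\frac{\log(2n)+1/\eta}{n}.
\]
Summing over the $K^d$ cells completes the proof. $\Box$

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bahadur, R. R. (1960). Stochastic comparison of tests. \emph{Ann. Math. Statist.} 31.
\item Barron, A. R. (1989). Uniformly powerful goodness of fit tests. \emph{Ann. Statist.} 17.
\item Berk, R. H. and Jones, D. H. (1979). Goodness-of-fit test statistics that dominate the Kolmogorov statistics. \emph{Z. Wahrsch. Verw. Gebiete} 47.
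\item Bickel, P. J. and Rosenblatt, M. (1973). On some global measures of the deviations of density function estimates. \emph{Ann. Statist.} 1.
\item Cai, T. T., Low, M. G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. \emph{Ann. Statist.} 41.
\item Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.
\item Datta, P., Mukherjee, S. and Sen, B. (2024). Optimal confidence bands for shape-restricted regression in multidimensions. arXiv:2401.12753.
\item Dembo, A. and Zeitouni, O. (1998). \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer.
\item Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. \emph{Ann. Statist.} 19.
\item D\"umbgen, L. (2003). Optimal confidence bands for shape-restricted curves. \emph{Bernoulli} 9.
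\item Hengartner, N. W. and Stark, P. B. (1995). Finite-sample confidence envelopes for shape-restricted densities. \emph{Ann. Statist.} 23.
\item Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. \emph{Ann. Math. Statist.} 36.
\item Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Korostelev, A. and Nussbaum, M. (1999). The asymptotic minimax constant for sup-norm loss in nonparametric density estimation. \emph{Bernoulli} 5.
\item Low, M. G. (1997). On nonparametric confidence intervals. \emph{Ann. Statist.} 25.
\item Ma, T., Verchand, K. A. and Samworth, R. J. (2024). High-probability minimax lower bounds. arXiv:2406.13447.
\item Mokkadem, A. and Pelletier, M. (2006). Confidence bands for densities, logarithmic point of view. arXiv:math/0606526.
\item Owen, A. B. (1995). Nonparametric likelihood confidence bands for a distribution function. \emph{J. Amer. Statist. Assoc.} 90.
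\item Patschkowski, T. and Rohde, A. (2016). Adaptation to lowest density regions with application to support recovery. \emph{Ann. Statist.} 44.
\item Puhalskii, A. and Spokoiny, V. (1998). On large-deviation efficiency in statistical inference. \emph{Bernoulli} 4.
\item Ray, K. and Schmidt-Hieber, J. (2016). Minimax theory for a class of nonlinear statistical inverse problems. \emph{Inverse Problems} 32.
\item Tusn\'ady, G. (1977). On asymptotically optimal tests. \emph{Ann. Statist.} 5.
\item van Erven, T. and Harremo\"es, P. (2014). R\'enyi divergence and Kullback--Leibler divergence. \emph{IEEE Trans. Inform. Theory} 60.
\end{list}

\end{document}
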